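# AIC FOR COMPLEX SURVEYS WITH VERY FEW PRIMARY SAMPLING UNITS

Claude

*Autonomous unpublished manuscript*

The design-based criterion dAIC takes its penalty from an estimated covariance matrix, and its justification assumes that the estimate is consistent. We ask how many primary sampling units (PSUs) it really needs. For nested models and independent PSUs whose information matrices are nearly balanced within strata and close in total to their target, the answer is two, however many parameters are fitted. We prove a finite-sample oracle inequality that requires only finite variances. Its remainder is the largest design effect times a logarithm. With two PSUs, no estimator can avoid this logarithm, and using the true design effect instead of its estimate can raise the risk from logarithmic to linear order in the number of parameters. The inequality survives any imbalance below $1-1/\sqrt2$, and this threshold is exact. For balanced linear regression with normal PSU totals, we remove the logarithm and obtain small explicit constants.

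KEY WORDS: AIC; Degrees of freedom; Design effect; Half-samples; Oracle inequality.

## 1. INTRODUCTION

Lumley and Scott (2015) adapted AIC to survey data by multiplying its penalty by an estimated average design effect. Their derivation fixes the number of parameters and assumes both a central limit theorem and a consistent variance estimator. Yet their main example, NHANES, has thousands of respondents in only a few dozen PSUs. An analyst can easily consider more parameters than there are design degrees of freedom, and the estimated covariance matrix is then singular. It is natural to ask how many PSUs dAIC needs in order to choose a good model. As far as we know, this has not been studied.

The usual meaning of "good" is that the selected model has nearly the smallest loss among the candidates (Shibata 1981; Li 1987). For clustered data, Xu and Huang (2012) show that leave-one-cluster-out cross-validation, and an approximation that is essentially dAIC, are asymptotically equivalent to the loss. They need fourth moments and many more clusters than effective parameters. Holbrook, Lumley, and Gillen (2020) extend the estimation of prediction error to other losses, without a guarantee for selection.

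The closest work concerns independent observations. Arlot (2008) and Arlot and Lerasle (2016) show that bias-corrected cross-validation is first-order optimal with as few as two folds. Their folds are sums of many independent terms satisfying boundedness conditions, and the proofs rely on the resulting concentration. A PSU total need not concentrate at all.

In this paper, we show that for nested models concentration is unnecessary. Two independent PSUs with finite variances are enough, provided that their information matrices are sufficiently alike and close in total to the target information. The reason is that the dAIC penalty follows the error actually made in the sample, even when that error is far from its expectation. We then show that the remainder and the permitted imbalance are best possible, and give sharper bounds for balanced linear regression under normality. Proofs are in the appendix.

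## 2. BASIC SETUP

There are $G$ PSUs in $H$ strata, with $n_h\ge2$ in stratum $h$, giving $\nu=G-H$ design degrees of freedom. Write the weighted log-likelihood, scaled to the sample size $n$, as $\sum_g l_g(\theta)$. The contribution $l_g$ of PSU $g$ is assumed twice continuously differentiable. Rescaling all the weights by a common factor does not affect the model selected.

Let $\theta^*\in\mathbb R^p$ be the target parameter in the largest model. We choose coordinates in which the target information matrix, $n\mathcal I(\theta^*)$ in the notation of Lumley and Scott, is the identity. The candidates are fixed nested subspaces with orthogonal projections $P_0\le P_1\le\dots\le P_K=I$. Model $k$ has estimate $\hat\theta_k$ and loss

$$L_k=\|\hat\theta_k-\theta^*\|^2 .$$

In linear regression with a fixed working variance, this is $2n$ times the excess Kullback–Leibler divergence. In other models it is the usual quadratic approximation to that quantity.

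Put $e_g=\nabla l_g(\theta^*)$ and $e=\sum_g e_g$. We make one distributional assumption throughout.

**Assumption A.** The $e_g$ are independent with finite variances, $Ee_g$ depends only on the stratum of $g$, and $Ee=0$.

This holds when PSUs are drawn with replacement and subsampled independently, with the usual unbiased weights and $\theta^*$ the census parameter. Sampling may be informative and every model may be wrong. It also holds conditionally on covariates and weights in a linear regression whose errors have mean zero and finite variance and are independent between PSUs. In that case we take the sample information as the target.

In our coordinates the design effect matrix is $\Delta=\operatorname{Cov}(e)$. Let $\lambda>0$ be an upper bound for its largest eigenvalue, and set

$$\Lambda=\log\{2+(\operatorname{tr}\Delta+\|\theta^*\|^2)/\lambda\}.$$

Since $\operatorname{tr}\Delta\le p\lambda$ and $\|\theta^*\|^2$ is ordinarily of order $n$, $\Lambda$ is ordinarily of order $\log(n+p)$.

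For vectors $z_g$ attached to the PSUs, the standard covariance estimator and its trace are

$$\hat V(z_g)=\sum_h\frac{n_h}{n_h-1}\sum_{g\in h}(z_g-\bar z_h)(z_g-\bar z_h)^T,\qquad v(z_g)=\operatorname{tr}\hat V(z_g).$$

Let $J_g(\theta)=-\nabla^2l_g(\theta)$ and $J=\sum_gJ_g$. The criterion is

$$d\mathrm{AIC}_k=-2\sum_gl_g(\hat\theta_k)+2\operatorname{tr}\big[\{P_kJ(\hat\theta_k)P_k\}^{-1}\hat V\{P_k\nabla l_g(\hat\theta_k)\}\big],$$

with the inverse taken on the range of $P_k$. Let $\hat k$ be any minimizer.

We measure the *imbalance* of the sample by

$$\hat\rho(\theta)=\max_{\|a\|=1}\sqrt{v\{J_g(\theta)a\}} .$$

This is the estimated relative standard error of the information matrix in its worst direction. It vanishes when PSUs in the same stratum have equal information matrices, however large a share of the total each one carries.

Call model $k$ *$(\rho,\varepsilon)$-regular* in a given sample if $\hat\theta_k$ solves its score equation and

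$$\hat\rho(\theta)\le\rho,\qquad \|J(\theta)-I\|\le\varepsilon$$

for all $\theta$ on the segment from $\theta^*$ to $\hat\theta_k$. Matrix norms are operator norms. In linear regression neither quantity depends on $\theta$, and in the conditional formulation above $J=I$ automatically. We call a linear regression *balanced* if $J=I$ and $\hat\rho=0$.

## 3. PROPERTIES OF dAIC

### 3.1 An oracle inequality

Define

$$\alpha=2(1-\rho)^2-1,\qquad\beta=2(1+\rho)^2-1 .$$

Both equal one at $\rho=0$. For $0\le\rho\le1$, $\alpha$ is positive exactly when $\rho<1-1/\sqrt2\approx0.293$.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Under Assumption A, for each $0<\delta\le1$ there is a random variable $\Xi\ge0$ with*

$$E\,\Xi\le C\lambda\Lambda\,\delta^{-1}\log^2(2/\delta)$$

*such that, for $0\le\rho<1$ and every $(\rho,c\delta)$-regular model $k$,*

$$(\alpha-\delta)L_k-\Xi\ \le\ d\mathrm{AIC}_k+2\sum_gl_g(\theta^*)\ \le\ (\beta+\delta)L_k+\Xi. \tag{1}$$

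*In particular, if $\delta<\alpha$, then in every sample in which all the candidates are $(\rho,c\delta)$-regular,*

$$L_{\hat k}\le\frac{\beta+\delta}{\alpha-\delta}\,\min_kL_k+\frac{2\,\Xi}{\alpha-\delta}. \tag{2}$$

The bound on $E\,\Xi$ does not involve the number of PSUs, and nothing restricts $p$ relative to $\nu$. Markov's inequality gives the classical optimality property.

**Corollary.** *Consider a sequence of surveys satisfying Assumption A. Suppose that, for all $\rho,\varepsilon>0$, all the candidates are $(\rho,\varepsilon)$-regular with probability tending to one, and that $\min_kL_k/(\lambda\Lambda)\to\infty$ in probability. Then $L_{\hat k}/\min_kL_k\to1$ in probability, even if $G=2$ throughout.*

The idea is easiest to see with two balanced PSUs. The realized estimation error of model $k$ is $\|P_k(e_1+e_2)\|^2$, and half the penalty is $\|P_k(e_1-e_2)\|^2$. Their difference is $4\langle P_ke_1,e_2\rangle$. Given $e_1$, its variance is at most $16\lambda\|P_ke_1\|^2$, so it is small relative to the two squared norms whenever they are large relative to $\lambda$. Neither norm has to be near its mean. The work lies in making this uniform in $k$ with only two moments.

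### 3.2 Sharpness

In the next theorem, $p=K\ge2$ and model $k$ contains the first $k$ coordinates. The data follow a linear regression with $J=I$ and $\Delta\le I$, so that we may take $\lambda=1$. Let $\mathcal C_K$ be the class of such problems with one stratum, two PSUs, $J_1=J_2=I/2$, independent and identically distributed $e_1,e_2$ of mean zero, and $\|\theta^*\|^2\le K$. By (2) with $\delta=1/3$,

$$EL_{\hat k}\le2\min_kEL_k+O(\log K)\quad\text{uniformly over }\mathcal C_K. \tag{3}$$

**Theorem 2.**

*(a) Let $\kappa\ge1$. If any estimator $\tilde\theta$ satisfies $E\|\tilde\theta-\theta^*\|^2\le\kappa\min_kEL_k+r$ throughout $\mathcal C_K$, then*

$$r\ge\frac16\left\lfloor\frac{\log(K/2)}{\log\lceil4\kappa+1\rceil}\right\rfloor .$$

*(b) There is a problem in $\mathcal C_K$ with $\theta^*=0$ for which replacing the dAIC penalty by the true value $2\operatorname{tr}(P_k\Delta)$ gives risk at least $7K/8$.*

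*(c) Fix any strata sizes $n_h\ge2$ and any $0\le\rho<1$. There are problems satisfying Assumption A, with normal errors, $\hat\rho=\rho$ and $\Lambda=O(\log K)$, that behave as follows.*

- *If $\rho\ge1-1/\sqrt2$, then $EL_{\hat k}\ge(K-1)/2$ although $L_0=1$.*
- *If $\rho<1-1/\sqrt2$, then for any chosen $\alpha'>\alpha$ we can have $L_0=\alpha'K$ and $L_{\hat k}/L_0\to1/\alpha'$ in probability as $K\to\infty$.*

Part (a) says that, with two PSUs, dAIC has the smallest possible order of remainder among all estimators, whether or not they select a model.

Part (b) is more surprising. In that problem $L_0=0$, so (3) gives dAIC a risk of $O(\log K)$. An estimate of the design effect on one degree of freedom therefore does far better than the true value.

Part (c) shows that the threshold is exact, and that the best leading constant in (2) lies between $1/\alpha$ and $\beta/\alpha$. The failure comes from the downward bias of linearization variances discussed by Bell and McCaffrey (2002).

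### 3.3 Normal PSU totals

Normality removes the logarithm and lets us put a price on a shortage of degrees of freedom. Let $\Delta_h$ be the covariance matrix of $\sum_{g\in h}e_g$, and let $\omega>0$ satisfy $\Delta_h/(n_h-1)\le\omega I$ for every $h$. We can always take $\omega=\lambda$. If the strata have equal $n_h$ and equal $\Delta_h$, we can take $\omega=\lambda/\nu$.

**Theorem 3.** *Consider a balanced linear regression satisfying Assumption A, in which the $e_g$ are normal and identically distributed within strata.*

*(a) If model $j$ contains $\theta^*$, then*

$$E\Big(d\mathrm{AIC}_j-\min_{k\ge j}d\mathrm{AIC}_k\Big)\le\lambda+4\omega .$$

*(b) For any $\theta^*$, with $R=\min_kEL_k$ and $\zeta=6\lambda+4\omega$,*

$$\sqrt{EL_{\hat k}}\le\sqrt{R+\zeta}+\sqrt\zeta .$$

With like strata, the expected gain from overfitting is thus at most $\lambda(1+4/\nu)$, however long the list of models. There is little slack in the leading term. For ordinary AIC with known variance and a long list, the expected gain is $\sum_kk^{-1}E(\chi^2_k-2k)^+\approx0.68$, by the formula of Spitzer (1956). Woodroofe (1982) gives the classical theory of this case.

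Arlot and Lerasle (2016) found the same factor, with $\nu$ one less than the number of folds, in the variance of cross-validation criteria. They related it to selection by a heuristic argument. Here it appears in a bound for the selection itself.

Oracle inequalities without logarithms are known for independent errors of known variance (Kneip 1994). Part (b) allows an unknown covariance matrix, estimated on as little as one degree of freedom.

## 4. EXAMPLES

### 4.1 Vectors of means and densities

Suppose that each respondent reports a profile, expanded in an orthonormal basis, and that we choose how many terms of the mean profile to retain by least squares. If PSUs are drawn with replacement with probability proportional to size, and subsampled by simple random sampling, the weights have the same sum in all PSUs of a stratum. The problem is then balanced. Inequality (2) holds with $\rho=0$ in every sample, for every finite population.

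The proof of Theorem 1 does not require $l_g$ to be a log-likelihood. It also covers least-squares estimation of a bounded density $s$, with equal folds as PSUs and $\lambda=\|s\|_\infty$. Then dAIC is the bias-corrected criterion of Arlot and Lerasle (2016).

For finite nested families of finite-dimensional models, (2) dispenses with their bound on the supremum norms of the models. In expectation, it gives a remainder of order $n^{-1}\delta^{-1}\log^2(2/\delta)\log(n+p)$, where theirs is of order $n^{-1}\delta^{-3}\log^2(K+1)$. Their theorem has the advantages of exponential tail bounds and of covering non-nested families.

### 4.2 Designs like NHANES

A recent public-use NHANES wave has 15 strata with two PSUs each (Karim and Hossain 2026). Under the conditions of Theorem 3 with like strata, the overfitting bound is $1.27\lambda$ for one such wave and $1.13\lambda$ for two. The small number of PSUs costs little.

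Balance deserves more attention. Lumley and Scott report a design effect of 38 for the proportion in one race/ethnicity group, with $n=13{,}057$. For a proportion near 0.12, that means a relative standard error of about 0.15, roughly half the threshold. This is only a rough indication for one covariate, and we have not reanalyzed the data. It suggests computing $\hat\rho$ when geographically concentrated covariates are among the candidates.

### 4.3 Alternatives

The companion criterion dBIC inverts a block of the estimated covariance matrix, which has rank at most $\nu$. It cannot be computed for a model that omits more than $\nu$ parameters.

Leave-one-PSU-out cross-validation can still be computed, but with fixed $G$ it is no longer equivalent to dAIC. In a balanced regression with one stratum, it replaces the multiplier 2 in the penalty by $2+1/(G-1)$, exactly as in Arlot and Lerasle (2016, Lemma 1).

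## 5. DISCUSSION

For nested models, a consistent variance estimator is not what makes dAIC work. Independent PSUs with similar information matrices suffice, and averaging over parameters does the job usually assigned to averaging over PSUs. A related homogeneity condition underlies the tests of Bester, Conley, and Hansen (2011) for a fixed number of clusters.

Some limits should be kept in mind. We have not optimized the constants in Theorem 1, and the best leading constant for $\rho>0$ is known only to within the factor $\beta$. Outside linear regression, regularity restricts the change in curvature between $\theta^*$ and $\hat\theta_k$, which can exclude badly underfitted models. Assumption A does not cover sampling PSUs without replacement. Finally, Theorem 2(a) concerns exactly two PSUs, and leaves open whether another procedure could remove the logarithm with three.

## Appendix A: Proofs

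We write

$$Q_k=\|P_ke\|^2,\quad T_k=v(P_ke_g),\quad b_k=\|(I-P_k)\theta^*\|^2,\quad x_k=\langle e,(I-P_k)\theta^*\rangle,$$

and $D_k=d\mathrm{AIC}_k+2\sum_gl_g(\theta^*)$. These first four quantities are unchanged if each $e_g$ is centered at its mean.

### A.1 The oracle inequality

We use the Rademacher–Menshov inequality in the form given by Serfling (1970). If $E(\xi_{i+1}+\dots+\xi_j)^2\le c_{i+1}+\dots+c_j$ for all $0\le i<j\le m$, then

$$E\max_{j\le m}(\xi_1+\dots+\xi_j)^2\le(\log_22m)^2\sum_ic_i .$$

**Lemma 1.** *Let $B$ be a random vector with $EBB^T\le\lambda I$, and let $a$ be fixed. Put $a_k=P_ka$ for all $k$, or $a_k=(I-P_k)a$ for all $k$. For $0<\varepsilon\le1$,*

$$E\max_k\big\{|\langle a_k,B\rangle|-\varepsilon\|a_k\|^2-\varepsilon\|P_kB\|^2\big\}^+\le\frac{5\lambda}{\varepsilon}\log_2^2(2/\varepsilon)\,\log_2(2+2\|a\|^2/\lambda).$$

*Proof.* Put $s_k=\lambda+\|a_k\|^2$. In both cases, if $j\le k$ then $a_k-a_j$ lies in the range of $P_k$ and has squared length $|s_k-s_j|$.

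Group the indices into bands $\sigma\le s_k<2\sigma$, with $\sigma=\lambda,2\lambda,4\lambda,\dots$. At most $\log_2(2+2\|a\|^2/\lambda)$ bands are occupied. Cut each band into $m=\lceil\varepsilon^{-2}\rceil$ equal intervals, and represent each occupied interval by its smallest index. If $j$ represents $k$, then

$$|\langle a_k,B\rangle|\le|\langle a_j,B\rangle|+\varepsilon\sqrt\sigma\,\|P_kB\|\le\frac{\langle a_j,B\rangle^2}{2\varepsilon\sigma}+\varepsilon\sigma+\frac\varepsilon2\|P_kB\|^2 .$$

Since $\sigma\le\lambda+\|a_k\|^2$, the maximum in the lemma is at most $\varepsilon\lambda+\sum_\sigma M_\sigma/(2\varepsilon\sigma)$. Here $M_\sigma$ is the largest $\langle a_j,B\rangle^2$ among the representatives in band $\sigma$.

Arranged by increasing length and starting from zero, these $a_j$ have orthogonal increments with total squared length below $2\sigma$. The Rademacher–Menshov inequality therefore gives

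$$EM_\sigma\le2\sigma\lambda(\log_22m)^2\le8\sigma\lambda\log_2^2(2/\varepsilon).$$

Summing over the bands completes the proof. ∎

The next step uses random half-samples (McCarthy 1969) in the manner of decoupling arguments (de la Peña and Giné 1999).

**Lemma 2.** *For $0<\varepsilon\le1/6$ there is a random variable $\Xi_0\ge0$ such that, for every $k$,*

$$|Q_k-T_k|\le11\varepsilon Q_k+2\Xi_0,\qquad|x_k|\le\varepsilon(b_k+Q_k)+\Xi_0,$$

*and $E\,\Xi_0$ is at most an absolute constant times $\lambda\Lambda\varepsilon^{-1}\log^2(2/\varepsilon)$.*

*Proof.* Center the $e_g$. Independently in each stratum, draw a simple random sample $S_h$ of $m_h=\lfloor n_h/2\rfloor$ PSUs, and put

$$A=\sum_h\frac{n_h}{m_h}\sum_{g\in S_h}e_g,\qquad B=\sum_h\frac{n_h}{n_h-m_h}\sum_{g\in h\setminus S_h}e_g .$$

Let $E_S$ denote expectation over these draws alone, and let $T_{kh}$ be the contribution of stratum $h$ to $T_k$. Both $A$ and $B$ have $E_S$-mean $e$.

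By the variance formula for simple random sampling, stratum $h$ contributes $\{(n_h-m_h)/m_h\}T_{kh}$ to $E_S\|P_k(A-e)\|^2$. Its contribution to the vector $B-e$ is $-m_h/(n_h-m_h)$ times its contribution to $A-e$. Hence

$$E_S\langle P_kA,B\rangle=Q_k-T_k,\qquad E_S\|P_kA\|^2\le Q_k+2T_k,\qquad E_S\|P_kB\|^2\le Q_k+T_k .$$

Define

$$\Xi_1=E_S\max_k\big\{|\langle P_kA,B\rangle|-\varepsilon\|P_kA\|^2-\varepsilon\|P_kB\|^2\big\}^+ .$$

Then $|Q_k-T_k|\le\varepsilon(2Q_k+3T_k)+\Xi_1$. As $\varepsilon\le1/6$, this implies $T_k\le3Q_k+2\Xi_1$, and so $|Q_k-T_k|\le11\varepsilon Q_k+2\Xi_1$.

Given the $S_h$, the vector $B$ is independent of $A$, with mean zero and covariance at most $4\lambda I$. Apply Lemma 1 conditionally on the $S_h$ and $A$, with $4\lambda$ in place of $\lambda$. Since $EQ_K=ET_K=\operatorname{tr}\Delta$, we have $E\|A\|^2\le3\operatorname{tr}\Delta$. Jensen's inequality for the logarithm then gives the required bound on $E\,\Xi_1$.

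Finally, let $\Xi_2$ be the maximum in Lemma 1 with $B=e$ and $a_k=(I-P_k)\theta^*$, and take $\Xi_0=\Xi_1+\Xi_2$. ∎

*Proof of Theorem 1.* Fix a $(\rho,\varepsilon)$-regular model, with $\varepsilon\le1/6$, and drop the subscript $k$. Put $\phi=\hat\theta-\theta^*$ and $q=\|P\phi\|^2$, so that $L=q+b$. Write $y\approx z$ when $|y-z|$ is at most an absolute constant times $\varepsilon L+\Xi_0$.

Let $\tilde J_g=\int_0^1J_g(\theta^*+t\phi)\,dt$ and $\tilde J=\sum_g\tilde J_g$. Then $\nabla l_g(\hat\theta)=e_g-\tilde J_g\phi$, and the score equation gives

$$\|P\phi-Pe\|=\|P(I-\tilde J)\phi\|\le\varepsilon\sqrt L .$$

Thus $Q\le(1+\varepsilon)^2L$ and $Q\approx q$. By Lemma 2, $T\approx q$ and $x\approx0$. Taylor's theorem now yields

$$-2\sum_g\{l_g(\hat\theta)-l_g(\theta^*)\}\approx\|\phi\|^2-2\langle e,\phi\rangle=\|P\phi-Pe\|^2+b+2x-Q\approx L-2q. \tag{4}$$

Next put $\hat t=v(Pe_g-P\tilde J_g\phi)$. Because $\sqrt v$ is a seminorm, regularity gives $v(P\tilde J_g\phi)\le\rho^2L$, and hence $|\sqrt{\hat t}-\sqrt T|\le\rho\sqrt L$. By the Cauchy–Schwarz inequality,

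$$(1-\rho)(T-\rho L)\le\hat t\le(1+\rho)(T+\rho L). \tag{5}$$

The trace in the dAIC penalty lies between $\hat t/(1+\varepsilon)$ and $\hat t/(1-\varepsilon)$. Since $\hat t\le2T+2L$, that trace is $\approx\hat t$. Together with (4), this gives $D\approx L-2q+2\hat t$.

Substitute (5) and use $T\approx q$. Up to an error of the permitted size, $D$ lies between

$$L-2\rho q-2\rho(1-\rho)L\qquad\text{and}\qquad L+2\rho q+2\rho(1+\rho)L .$$

As $0\le q\le L$, the first is at least $\alpha L$ and the second is at most $\beta L$. Taking $\varepsilon=c\delta$ for a small absolute constant $c$, and $\Xi$ an absolute multiple of $\Xi_0$, proves (1). Inequality (2) follows because $D_{\hat k}\le D_k$ for every $k$. ∎

### A.2 Lower bounds

Any positive definite $J_g$ and random vectors $e_g$ can be realized by a linear regression with unit weights and unit working variance. Give PSU $g$ the model matrix $J_g^{1/2}$ and the errors $J_g^{-1/2}e_g$. The data are then equivalent to $Y_g=J_g\theta^*+e_g$. When $J=I$, we have $\hat\theta_k=P_k(\theta^*+e)$, and

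$$L_k=b_k+Q_k,\qquad D_k=b_k+2x_k-Q_k+2\,v\{P_ke_g-P_kJ_g(\hat\theta_k-\theta^*)\}. \tag{6}$$

Let $\iota_1,\dots,\iota_K$ be the coordinate vectors.

*Proof of Theorem 2(a).* The argument is in the spirit of the constrained risk inequality of Brown and Low (1996). Put $d=\lceil4\kappa+1\rceil$ and $m=\lfloor\log(K/2)/\log d\rfloor$. Form consecutive blocks of $d,d^2,\dots,d^m$ coordinates, which fit because $2d^m\le K$. Any remaining coordinates carry no noise.

Let $\mathcal Z_j$ consist of the $2d^j$ vectors $\pm(d^j/2)^{1/2}\iota_i$ with $i$ in block $j$. In the *null problem*, $\theta^*=0$ and block $j$ of $e_g$ is uniform on $\mathcal Z_j$, independently over $j$ and $g$. Then $\Delta\le I$ and $L_0=0$, so $E_0\|\tilde\theta\|^2\le r$.

For $z\in\mathcal Z_j$, define *problem $z$* by setting $\theta^*=2z$, removing the noise from block $j$, and leaving the other blocks unchanged. It belongs to $\mathcal C_K$. Its data have the null distribution conditioned on the event that block $j$ of both $Y_1$ and $Y_2$ equals $z$. That event has null probability $(2d^j)^{-2}$, and the events for different $z\in\mathcal Z_j$ are disjoint.

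In problem $z$, the model ending with block $j$ has risk $\sum_{i<j}d^i\le d^j/(4\kappa)$. If $d^j\ge4r$, the hypothesis therefore gives $E_z\|\tilde\theta-2z\|^2\le d^j/2$. Writing $\tilde\theta^{(j)}$ for block $j$ of $\tilde\theta$, the triangle inequality gives

$$E_z\|\tilde\theta^{(j)}\|^2\ge\Big(\sqrt{2d^j}-\sqrt{d^j/2}\Big)^2=d^j/2 .$$

Summing over $z$,

$$E_0\|\tilde\theta^{(j)}\|^2\ge2d^j\,(2d^j)^{-2}\,d^j/2=1/4 .$$

Because $d^j\ge2j$, at most $2r$ blocks have $d^j<4r$. Hence $r\ge(m-2r)/4$, that is, $r\ge m/6$. ∎

*Proof of Theorem 2(b).* Let each $e_g$ be zero with probability $7/8$, and otherwise uniform on the vectors $\pm2\sqrt K\iota_i$. Then $\Delta=I$, and the modified criterion is $2k-Q_k$ up to a constant.

With probability $7/32$, exactly one $e_g$ is nonzero, say in coordinate $i$. The criterion is then nonnegative for $k<i$ and equals $2k-4K<0$ for $k\ge i$. The selected model has loss $4K$, so the risk is at least $7K/8$. ∎

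*Proof of Theorem 2(c).* Put $a=(1-\rho)/G$. Take $J_1=(a+\rho)I$ and $e_1\sim N(0,I)$, with $J_g=aI$ and $e_g=0$ for the other PSUs.

If the vectors $z_g$ are all equal except for one, which differs by $w$, then $v(z_g)=\|w\|^2$. Hence $\hat\rho=\rho$, the last term of (6) is $2(1-\rho)^2Q_k$, and

$$D_k=b_k+2x_k+\alpha Q_k .$$

Let $\theta^*=\sqrt b\,\iota_K$ and $Z=\langle e,\iota_K\rangle$. Then $L_0=b$, $D_K=\alpha Q_K$, and $D_k=b+2\sqrt b\,Z+\alpha Q_k$ for $k<K$.

If $\alpha\le0$, take $b=1$. Model $K$ is selected whenever $Z>0$, an event independent of $Q_{K-1}$. Thus $EL_{\hat k}\ge(K-1)/2$.

If $\alpha>0$, take $b=\alpha'K$. In probability, $D_K/K\to\alpha$ and $\min_{k<K}D_k/K\to\alpha'$. So model $K$ is selected with probability tending to one, and $L_K/K\to1$. ∎

### A.3 Normal PSU totals

Let $\Gamma$ be the process with independent increments for which $\Gamma(t)\sim\chi^2_t$ for real $t\ge0$. The conservative correction of Rao and Scott (1981) bounds a quadratic form by $\lambda\chi^2_p$, which inflates its mean. We need a comparison that preserves the mean and holds jointly over nested forms. We obtain it by the method of comparing diffusions through a convex value function (El Karoui, Jeanblanc-Picqué, and Shreve 1998).

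**Lemma 3.** *Let $X\sim N(0,V)$ with $V\le\lambda I$, and put $t_k=\sum_{i\le k}V_{ii}$. For any real $c$ and $a_0,\dots,a_p$,*

$$E\max_{0\le k\le p}\Big\{c\sum_{i\le k}X_i^2-a_k\Big\}\le E\max_{0\le k\le p}\{c\lambda\Gamma(t_k/\lambda)-a_k\}.$$

*Proof.* By scaling, take $\lambda=1$. For $\gamma>0$ put

$$F(s)=\gamma^{-1}\log\sum_{k=0}^pe^{\gamma(cs_k-a_k)},\qquad f(y)=F(0,\,y_1,\,y_1+y_2,\,\dots).$$

The function $F$ is within $\gamma^{-1}\log(p+1)$ of $\max_k(cs_k-a_k)$, so it suffices to compare expectations of $f$. Note that $\partial_k\partial_lF\le0$ for $k\ne l$, and that adding $\eta$ to every $s_k$ adds $c\eta$ to $F$.

Let $Y_i(\tau)$ be independent squared Bessel processes of dimensions $V_{ii}$ started at $y_i\ge0$, and put $u(\tau,y)=Ef(Y(\tau))$. We use two standard facts (Revuz and Yor 1999, chapter XI). First,

$$\partial_\tau u=\sum_i(V_{ii}\,\partial_iu+2y_i\,\partial_i^2u). \tag{7}$$

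Second, $Y_i(\tau)$ is distributed as $\tau\chi^2_{V_{ii}}$ plus an independent sum of a Poisson$(y_i/2\tau)$ number of exponential variables with mean $2\tau$.

*The Hessian of $u$ in $y$ is positive semidefinite.* Let $s$ be the vector of partial sums of $Y(\tau)$, and let $\eta,\eta'$ be two further independent exponential variables with mean $2\tau$. For $0\le i\le p+1$, let $1_i\in\mathbb R^{p+1}$ be the indicator of $\{k:k\ge i\}$. Define

$$H_{ij}=E\{F(s+\eta1_i+\eta'1_j)-F(s+\eta1_i)-F(s+\eta'1_j)+F(s)\}.$$

Differentiating the Poisson probabilities gives $\partial_i\partial_ju=(2\tau)^{-2}H_{ij}$ for $1\le i,j\le p$. The array $H$ is symmetric and vanishes when either index is $0$ or $p+1$. For $0\le k,l\le p$ put

$$M_{kl}=H_{kl}-H_{k+1,l}-H_{k,l+1}+H_{k+1,l+1}.$$

The rows of $M$ sum to zero by telescoping. For $k\ne l$, $M_{kl}$ is an expected mixed difference of $F$ in the distinct coordinates $k$ and $l$, so $M_{kl}\le0$. Thus $M$ is symmetric and diagonally dominant with nonnegative diagonal, and hence positive semidefinite. Since $H_{ij}=1_i^TM1_j$, so is $H$.

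*Interpolation.* The Poisson representation also shows that $u$ is smooth for $\tau>0$, and that its first two derivatives in $y$ are bounded, because those of $f$ are. Let $W$ be Brownian motion with covariance $V$, and write $W^2$ for its vector of squares. By Itô's formula and (7), the drift of $u(1-t,W(t)^2)$ for $t<1$ is

$$-2\sum_{i,j}(I-V)_{ij}\,W_iW_j\,\partial_i\partial_ju .$$

This is nonpositive, since the sum is the trace of a product of two positive semidefinite matrices. Letting $t\uparrow1$ gives $Ef(X^2)\le u(1,0)$. The right side is the expectation of $f$ at independent $\chi^2_{V_{ii}}$ variables. Now let $\gamma\to\infty$. ∎

*Proof of Theorem 3.* Balance reduces (6) to

$$D_k=b_k+2x_k-Q_k+2T_k .$$

Taking orthonormal contrasts within strata gives $T_k=\sum_{r=1}^\nu\|P_kZ_r\|^2$. The $Z_r$ are centered normal vectors, independent of each other and of $e$, with $\operatorname{Cov}(Z_r)\le\omega I$ and $\sum_r\operatorname{Cov}(Z_r)=\Delta$.

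Choose an orthonormal basis adapted to the $P_k$. Inserting all intermediate dimensions can only increase the maximum below. Apply Lemma 3 in turn to $e$ and to each $Z_r$, conditioning each time on the other terms. The gamma processes replacing the $Z_r$ combine into one, because their degrees of freedom add. With $\Gamma'$ an independent copy of $\Gamma$, and $0<c<2$, we obtain

$$E\max_k(cQ_k-2T_k)\le E\sup_{t\ge0}\{c\lambda\Gamma(t/\lambda)-2\omega\Gamma'(t/\omega)\}\le\frac{c^2\lambda+4\omega}{2-c}. \tag{8}$$

The last step uses the bound of Kingman (1962): a random walk with step mean $-\mu<0$ and step variance $\sigma^2$ has expected supremum at most $\sigma^2/(2\mu)$. The process in (8) has mean $-(2-c)$ and variance $2c^2\lambda+8\omega$ per unit time. We apply the bound on dyadic grids and pass to the limit.

For (a), $b_k=x_k=0$ when $k\ge j$. Apply (8) with $c=1$ to the coordinates orthogonal to model $j$.

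For (b), take $0<\delta<1$ and write

$$(1-\delta)L_k-D_k=\{(2-\delta)Q_k-2T_k\}+\{-2x_k-\delta b_k\}.$$

By (8), the expected maximum of the first term is at most $(4\lambda+4\omega)/\delta$.

For the second term, add independent normal noise to $e$ so that its covariance becomes $\lambda I$. By Jensen's inequality, this cannot decrease the expected maximum. The $x_k$ are then values at times $b_k$ of a Brownian motion with variance $\lambda$ per unit time, so Kingman's bound gives at most $2\lambda/\delta$.

Since $ED_k=EL_k$, we have $ED_{\hat k}\le R$. Therefore

$$EL_{\hat k}\le\frac{R+\zeta/\delta}{1-\delta}=\frac{R+\zeta}{1-\delta}+\frac\zeta\delta .$$

Minimizing over $\delta$ completes the proof. ∎
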